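# Output-feedback MPC with integral quadratic constraints: a short proof of the closed-loop guarantees and the role of the initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Schwenkel, Köhler, Müller, and Allgöwer on output-feedback model predictive control (MPC) with integral quadratic constraints (IQCs). Under their assumptions and initial feasibility, we prove recursive feasibility, robust constraint satisfaction, and exponential input-to-state stability with respect to the initial data of plant and controller. The proof uses one convex storage function, one elementary fact about polyhedra, and geometric series. Their form of the stability bound omits part of the controller's initial data. It follows under an initialization condition that is implicit in their proof. This condition is automatic for their estimator if the constraint set is bounded or includes a two-sided bound, and an example shows that it cannot be dropped.

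## I. Introduction

Tube-based MPC enforces constraints on an uncertain system by planning a nominal trajectory together with an error bound. Schwenkel, Köhler, Müller, and Allgöwer [1] developed such a scheme for output feedback, with uncertainties described by IQCs [2]. Their main result [1, Theorem 3] asserts recursive feasibility, constraint satisfaction, and input-to-state stability (ISS).

The proof in [1] bounds hypothetical uncertain trajectories over the prediction horizon by an induction and a telescoping sum. For stability, it imports an $\ell_{2,\rho}$-stability theorem from [3] and refers to [4] for an upper bound on the optimal cost. A chain of comparison functions and a further induction then produce the ISS estimate.

We replace these steps by two observations.

1. The storage function, viewed as a function of the point from which the error is measured, is convex and obeys one-step inequalities. Evaluated at the tube center, it gives constraint satisfaction. Evaluated along the nominal response from the *true* initial state, it gives ISS.
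2. Every feasible plan lies in a polyhedron with fixed normals whose smallest element is again feasible. By Hoffman's bound [5], the optimal cost is therefore at most a constant times its first term, and so it decays geometrically.

No predicted uncertain trajectories, imported stability theorems, or nonlinear comparison arguments remain. We also prove the form of Hoffman's bound that we use. All terminal ingredients allowed in [1] are covered, including terminal equality constraints and an origin on the boundary of the tightened constraints.

One correction to the statement is unavoidable. The ISS bound in [1] depends on the initial data only through the plant state and its prior estimate, whereas the assumptions permit an arbitrary first tube size and an arbitrary first output of the estimator. In that generality the bound is false (Example 1). We prove an exponential bound that accounts for these data and needs no additional assumption. It implies the bound of [1] whenever the properties of the initialization used in the original proof hold.

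*Related work.* The scheme and all assumptions are from [1], whose interpolated initial state follows [6], [7]. The value of our storage function at the tube center is the induction invariant in the proof of [1, Theorem 2], and the convexity step also appears there. The dissipation argument is due to [8] and, with two multipliers, to [3]. The shifted candidate, and the passage from quadratic cost bounds to exponential decay, are classical [9], [10].

For polyhedral MPC problems, cost bounds are known from the Lipschitz or piecewise affine dependence of the solution on the state [10], [11]. The constraints here are not polyhedral, and our main new step is the reduction in Lemma 3. Its componentwise domination is in the spirit of conformal decompositions [12]. The recent analysis [13] proves local exponential ISS for other output-feedback schemes, using terminal sets with nonempty interior. We know of no proof of [1, Theorem 3] besides the original one.

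*Outline.* Section II recalls the setting and Section III derives the tube. Section IV contains the cost bound and the main theorem. Section V verifies the initialization condition, and Section VI shows why it is needed. The estimator synthesis of [1] is a separate result that we do not use.

*Notation.* We write $[x;y]$ for stacked vectors, $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_Q^2\triangleq x^\top Qx$, and $\|d\|_{\rm peak}\triangleq\sup_t\|d_t\|$. Inequalities, maxima, and absolute values $|\cdot|$ of vectors are componentwise. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The symbol $\lesssim$ means $\le$ up to a factor that depends only on the offline design, and not on $t$, the uncertainty, the disturbance, or the initial data.

## II. Problem setup

The plant is

$$
\begin{aligned}
x_{t+1}&=A_Gx_t+B_G^pp_t+B_G^dd_t+B_G^uu_t,\qquad p=\Delta(q),\\
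j_t&=C_G^jx_t+D_G^{jp}p_t+D_G^{jd}d_t+D_G^{ju}u_t,\qquad j\in\{q,z,y\},
\end{aligned}\tag{1}
$$

with measurement $y$ and $D_G^{yu}=0$. It is controlled by

$$
\kappa_{t+1}=A_K\kappa_t+B_Ky_t,\qquad u_t=C_K\kappa_t+D_Ky_t+v_t,\qquad \kappa_0=0,
$$

where $v_t$ is the MPC input, called $u_t^{\rm MPC}$ in [1]. Eliminating $u$ and setting $\theta\triangleq[x;\kappa]$ gives a system of the form

$$
\begin{aligned}
\theta_{t+1}&=A\theta_t+B^pp_t+B^dd_t+B^uv_t,\qquad p=\Delta(q),\\
j_t&=C^j\theta_t+D^{jp}p_t+D^{jd}d_t+D^{ju}v_t,\qquad j\in\{q,z,y\}.
\end{aligned}\tag{2}
$$

As usual, the interconnection is understood to be well posed: it has a unique causal response to every initial state and all inputs $d,v$. In closed loop, the disturbance obeys $\|d\|_{\rm peak}\le\gamma_d$, and the constraints are

$$
z_t\le1\qquad\text{for all }t\in\mathbb N.\tag{3}
$$

A prior estimate $\hat x_0$ is given, with error $\delta\hat x_0\triangleq x_0-\hat x_0$.

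The uncertainty is described by a rate $\rho\in(0,1)$ and a filter with system matrix $\Psi$,

$$
[\psi_{t+1};s_t]=\Psi[\psi_t;\rho^{-t}q_t;\rho^{-t}p_t],\qquad\psi_0=0.\tag{4}
$$

Assumptions 1–5 below are those of [1], with the same numbering. We name only the two multipliers that are used.

**Assumption 1.** The symmetric matrices $M_i,X_i$, $i\in\{1,2\}$, are such that for every $q$, $p=\Delta(q)$, and $t\in\mathbb N$,

$$
\mathcal I_t^i\triangleq\sum_{k=0}^{t-1}s_k^\top M_is_k+\psi_t^\top X_i\psi_t\ge0.\tag{5}
$$

## III. Tube construction

Setting $p=0$ and $d=0$ in (2) gives the nominal step

$$
[\xi^+;\hat q;\hat z]=\hat\Theta[\xi;v],\qquad
\hat\Theta\triangleq\begin{pmatrix}A&B^u\\C^q&D^{qu}\\C^z&D^{zu}\end{pmatrix}.\tag{6}
$$

The filter and the scaled deviation from this step are described by a linear map. It sends $\chi=[\psi;e]$, $p$, and $w=[\hat q;d]$ to $\chi^+=[\psi^+;e^+]$, $s$, and $\zeta$, where

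$$
\begin{aligned}
{}[\psi^+;s]&=\Psi[\psi;\ \hat q+C^qe+D^{qp}p+D^{qd}d;\ p],\\
e^+&=\rho^{-1}(Ae+B^pp+B^dd),\\
\zeta&=C^ze+D^{zp}p+D^{zd}d.
\end{aligned}\tag{7}
$$

We write the matrix inequalities of [1] as quadratic forms, with $M\triangleq M_1+M_2$, $\alpha\triangleq\rho^2/(1-\rho^2)$, and $\beta\triangleq\alpha(\gamma-\mu)$.

**Assumption 2.** There are $P=P^\top$, $\gamma>0$, $\mu\in[0,\gamma]$, and $\varepsilon>0$ such that, for all $(\chi,p,w)\ne0$,

$$
\chi^{+\top}P\chi^+-\chi^\top P\chi+s^\top Ms<\mu\|w\|^2,\tag{8a}
$$

$$
\psi^\top X_1\psi+\psi^{+\top}X_2\psi^++s^\top M_2s-\chi^\top P\chi+\tfrac\alpha\gamma\|\zeta\|^2<\beta\|w\|^2,\tag{8b}
$$

$$
\tilde P\triangleq P-\operatorname{diag}(X_1+X_2,0)\succeq\varepsilon I.\tag{8c}
$$

Given a trajectory of (2) and an arbitrary reference point $\xi$, let $\chi_t(\xi)\triangleq[\psi_t;\rho^{-t}(\theta_t-\xi)]$ and

$$
V_t(\xi)\triangleq\rho^{2t}\Big(\chi_t(\xi)^\top P\chi_t(\xi)+\sum_{k=0}^{t-1}s_k^\top Ms_k\Big).\tag{9}
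$$

The next lemma is the only place where the IQCs and the inequalities (8) are used.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and consider any trajectory of (2). Then $V_t$ is convex. For every $\xi$, with $[\xi^+;\hat q;\hat z]=\hat\Theta[\xi;v_t]$ and $w=[\hat q;d_t]$,*

$$
\varepsilon\|\theta_t-\xi\|^2\le V_t(\xi),\tag{10a}
$$

$$
V_{t+1}(\xi^+)\le\rho^2\big(V_t(\xi)+\mu\|w\|^2\big),\tag{10b}
$$

$$
\|z_t-\hat z\|^2\le\tfrac\gamma\alpha\big(V_t(\xi)+\beta\|w\|^2\big).\tag{10c}
$$

*Moreover, $\mu>0$ and $\|p_0\|\lesssim\|[\theta_0;v_0;d_0]\|$.*

*Proof.* Convexity and (10a) follow from (5), (8c), and the identity

$$
\rho^{-2t}V_t(\xi)=\chi_t(\xi)^\top\tilde P\chi_t(\xi)+\mathcal I^1_t+\mathcal I^2_t .
$$

Subtracting (6) from (2) shows that (7) maps $(\chi_t(\xi),\rho^{-t}p_t,\rho^{-t}w)$ to $(\chi_{t+1}(\xi^+),s_t,\rho^{-t}(z_t-\hat z))$. For these arguments, the left sides of (8a) and (8b) are, respectively,

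$$
\rho^{-2t}\big(\rho^{-2}V_{t+1}(\xi^+)-V_t(\xi)\big)
\quad\text{and}\quad
\mathcal I_t^1+\mathcal I_{t+1}^2+\rho^{-2t}\big(\tfrac\alpha\gamma\|z_t-\hat z\|^2-V_t(\xi)\big).
$$

This gives (10b) and (10c).

Being a strict inequality between quadratic forms, (8a) holds with a margin $\eta\|[\chi;p;w]\|^2$ for some $\eta>0$. For $t=0$ and $\xi=\theta_0$, its left side is $\rho^{-2}V_1(\xi^+)\ge0$. Hence $\eta(\|p_0\|^2+\|w\|^2)\le\mu\|w\|^2$. This bounds $p_0$, and any trajectory with $d_0\ne0$ shows that $\mu>0$. ∎

Inequalities (10b) and (10c) correspond to the tube update and the tube radius of [1],

$$
f(c,h)\triangleq\rho^2\big(c+\mu(h^2+\gamma_d^2)\big),\qquad
r(c,h)\triangleq\sqrt{\tfrac\gamma\alpha\big(c+\beta(h^2+\gamma_d^2)\big)}.\tag{11}
$$

Both are nondecreasing in $c,h\ge0$. A *plan* $\pi=[\hat\theta_0;\hat v_0;\dots;\hat v_{N-1}]$ and a tube size $\hat c_0\ge0$ generate, for $0\le k<N$,

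$$
[\hat\theta_{k+1};\hat q_k;\hat z_k]=\hat\Theta[\hat\theta_k;\hat v_k],\qquad
\hat c_{k+1}=f(\hat c_k,\|\hat q_k\|),\qquad r_k=r(\hat c_k,\|\hat q_k\|).\tag{12}
$$

For the plan selected at time $t$, we replace the index $k$ by $t+k|t$. The applied input is $v_t=\hat v_{t|t}$. The plan starts between the previous prediction and an estimate $(\underline\theta_t,\underline c_t)$:

$$
[\hat\theta_{t|t};\hat c_{t|t}]=\nu_t[\hat\theta_{t|t-1};\hat c_{t|t-1}]+(1-\nu_t)[\underline\theta_t;\underline c_t],\qquad\nu_t\in[0,1].\tag{13}
$$

**Assumption 3.** With $\hat\theta_{0|-1}\triangleq[\hat x_0;0]$, we have $V_0(\hat\theta_{0|-1})\le\hat c_{0|-1}$.

**Assumption 4.** The estimates satisfy $V_t(\underline\theta_t)\le\underline c_t$ for all $t\in\mathbb N$.

In [1, Assumption 4], the estimation error is printed with the factor $\rho^{-2t}$. We use $\rho^{-t}$, as do the proofs and the estimator in [1].

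**Theorem 1.** *Let Assumptions 1–4 hold. For any sequence of plans satisfying (13), we have $\|z_t-\hat z_{t|t}\|\le r_{t|t}$ for all $t\in\mathbb N$.*

The three-line proof is in the Appendix.

## IV. Robust model predictive control scheme

We call a plan *feasible for $c$* if (12) with $\hat c_0=c$ satisfies

$$
\hat z_k+r_k\le1\quad(0\le k<N),\qquad
\|\mathcal T\hat\theta_N\|^2\le\theta^{\rm f},\qquad\hat c_N\le c^{\rm f}.\tag{14}
$$

At time $t$, the scheme of [1] solves

$$
J_t\triangleq\min_{\pi,\nu_t}\ \sum_{k=0}^{N-1}\|[\hat\theta_k;\hat v_k]\|_{\mathcal Q}^2+\|\hat\theta_N\|_{\mathcal S}^2\tag{15}
$$

over the plans that start at $\hat\theta_{t|t}$ and are feasible for $\hat c_{t|t}$, both given by (13). Here $\mathcal Q\succ0$. The constraints are closed and the cost is coercive in $\pi$, so the minimum is attained whenever the problem is feasible. Any minimizer may be selected.

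**Assumption 5.** The matrix $\mathcal T$ is invertible, $\mathcal S\succ0$, and $\theta^{\rm f},c^{\rm f}\ge0$. With $q^{\rm f}$ and $z^{\rm f}$ denoting the maxima of $\|C^q\xi\|$ and $\|C^z\xi\|_\infty$ over $\|\mathcal T\xi\|^2\le\theta^{\rm f}$, we have

$$
\|A\xi\|_{\mathcal S}^2+\|[\xi;0]\|_{\mathcal Q}^2\le\|\xi\|_{\mathcal S}^2,\qquad
\|\mathcal TA\xi\|\le\|\mathcal T\xi\|\qquad\text{for all }\xi,\tag{16a}
$$

$$
f(c^{\rm f},q^{\rm f})\le c^{\rm f},\qquad z^{\rm f}+r(c^{\rm f},q^{\rm f})\le1.\tag{16b}
$$

To bound $J_t$ from above, we use the following form of Hoffman's bound [5], which we include with its standard proof.

**Lemma 2.** *For every matrix $F$ there is $H>0$ with the following property. If $m\ge0$, $g\ge-m$, and $F\pi\le g$ is solvable, then it has a solution with $\|\pi\|\le Hm$.*

*Proof.* The solution of least norm satisfies $\pi=-F^\top\omega$ for some $\omega\ge0$ supported on active rows. By Carathéodory's theorem for cones, these rows can be taken linearly independent. There are finitely many such sets of rows, so $\|\omega\|_1\le H\|\pi\|$ with $H$ depending only on $F$. Thus $\|\pi\|^2=-\omega^\top g\le Hm\|\pi\|$. ∎

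Let

$$
b(c)\triangleq\max\{0,\ r(c,0)-1\}
$$

be the amount by which a tube of size $c$ centered at the origin violates the constraints.

**Lemma 3.** *Let Assumptions 1, 2, and 5 hold. If a plan $\pi$ is feasible for $c\ge0$, then so is some plan $\pi'$ with the same initial state $\hat\theta_0$ and*

$$
\|\pi'\|\lesssim a\triangleq\|\hat\theta_0\|+b(c).
$$

*Proof.* Primes mark the quantities generated by $\pi'$ and $c$. For a number $m\ge a$ to be chosen, impose the componentwise conditions

$$
\hat\theta_0'=\hat\theta_0,\qquad
|\hat q_k'|\le|\hat q_k|,\qquad
|\mathcal T\hat\theta_N'|\le|\mathcal T\hat\theta_N|,\qquad
\hat z_k'\le\max\{\hat z_k,-m\}
$$

for $0\le k<N$. They have the form $F\pi'\le g$, where $F$ depends only on the design and $g\ge-m$. Since $\pi$ is a solution, Lemma 2 provides one with $\|\pi'\|\le Hm$.

By monotonicity, $\hat c_k'\le\hat c_k$ and $r_k'\le r_k$. Hence $\pi'$ meets both terminal constraints, and $\hat z'_k+r'_k\le\max\{1,r_k'-m\}$. It remains to choose $m\lesssim a$ such that

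$$
r_k'\le1+m\qquad(0\le k<N).\tag{17}
$$

We have two bounds on $r_k'$. First, $\hat c_{j+1}\ge\rho^2\hat c_j$ and the terminal constraint give

$$
\hat c_k+\mu(\|\hat q_k\|^2+\gamma_d^2)=\rho^{-2}\hat c_{k+1}\le\rho^{-2N}c^{\rm f}.
$$

As $\mu>0$, it follows that $r_k'\le r_k\le R$ for a constant $R$.

Second, (16b) gives $f(\tilde c,0)\le\rho^2\tilde c+(1-\rho^2)c^{\rm f}$ for all $\tilde c\ge0$, as well as $r(c^{\rm f},0)\le1$. The zero plan therefore has tube sizes at most $\max\{c,c^{\rm f}\}$ and radii at most $1+b(c)\le1+a$. By (11) and (12), $(r_k')^2$ is the squared radius of the zero plan plus a fixed quadratic form in $\pi'$. Thus, for a constant $\Gamma>0$,

$$
r_k'\le\sqrt{(1+a)^2+\Gamma m^2}\le1+a+\Gamma m^2.
$$

If $4\Gamma a\le1$, the second bound gives (17) for $m=2a$. Otherwise, the first gives (17) for $m=a+R\le(1+4\Gamma R)a$. ∎

We can now state the closed-loop guarantees.

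**Theorem 2.** *Let Assumptions 1–5 hold and let (15) be feasible at $t=0$.*

*(a) Problem (15) is feasible for all $t\in\mathbb N$, and the closed loop satisfies (3).*

*(b) There are $C_0>0$ and $\lambda\in(0,1)$, depending only on the offline design, such that for all $t\in\mathbb N$*

$$
\|\theta_t\|\le C_0\lambda^t\big(\|x_0\|+\|\hat\theta_{0|0}\|+b(\hat c_{0|0})\big)+\sqrt{\alpha\mu/\varepsilon}\ \|d\|_{\rm peak}.\tag{18}
$$

*(c) Suppose that, for a fixed $\sigma\in\mathcal K_\infty$, the initialization satisfies*

$$
\|\hat\theta_{0|0}\|+b(\hat c_{0|0})\le\sigma\big(\|x_0\|+\|\delta\hat x_0\|+\|d\|_{\rm peak}\big).\tag{19}
$$

*Then there are $\beta_1\in\mathcal{KL}$ and $\alpha_1\in\mathcal K_\infty$, depending only on the design and $\sigma$, such that for all $t\in\mathbb N$*

$$
\|\theta_t\|^2\le\beta_1\big(\|x_0\|+\|\delta\hat x_0\|,t\big)+\alpha_1(\|d\|_{\rm peak}).\tag{20}
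$$

The proof is given in the Appendix. Part (a) and inequality (20) are the conclusions of [1, Theorem 3].

## V. Initialization and estimation

Condition (19) is already implicit in the proof in [1]. That proof uses $J_0\le\alpha_6(\|\hat\theta_{0|0}\|)$ for some $\alpha_6\in\mathcal K_\infty$. It also identifies $\hat\theta_{0|0}$ with the initial estimate, which gives $\|\hat\theta_{0|0}\|\le\|x_0\|+\|\delta\hat x_0\|$. These two properties imply (19), because the constraint (14) at $k=0$ yields

$$
b(\hat c_{t|t})\le\|\hat z_{t|t}\|\lesssim\|[\hat\theta_{t|t};v_t]\|_{\mathcal Q}\le\sqrt{J_t}.\tag{21}
$$

We can also verify (19) directly. The estimator of [1, Section V] requires that the measurement not depend on the current input. Its internal state starts at zero, so its first output is

$$
\underline\theta_0=\hat\theta_{0|-1}+D_L\big(y_0-C^y\hat\theta_{0|-1}\big)\tag{22}
$$

for a matrix $D_L$ designed offline.

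**Lemma 4.** *In the setting of Theorem 2, condition (19) holds with a linear $\sigma$ if both of the following are true.*

1. *The set $\{(x,u):C_G^zx+D_G^{zu}u\le1\}$ is bounded, or its inequalities include a two-sided bound on some linear function, or $r(\hat c_{0|0},0)\le1$.*
2. *Either $\hat\theta_{0|0}=[\hat x_0;0]$, or $\underline\theta_0$ is given by (22) and $y_0$ does not depend on $v_0$.*

*Proof.* Suppose that $b(\hat c_{0|0})>0$. By (14), every component of $\hat z_{0|0}$ is negative. This vector has the form $C_G^zx+D_G^{zu}u$. Hence the constraint set contains a ray and has no two-sided bound, contrary to 1. Thus $b(\hat c_{0|0})=0$.

We have $\|\hat x_0\|\le\|x_0\|+\|\delta\hat x_0\|$, which settles the first case of 2. In the second case, we may evaluate $y_0$ with $v_0=0$. The last assertion of Lemma 1 then gives $\|y_0\|\lesssim\|x_0\|+\|d_0\|$, and the claim follows from (22) and (13). ∎

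In particular, for the complete scheme of [1] on a bounded polytope, (20) holds with no further hypothesis, and its transient term decays exponentially.

## VI. Implementation

**Remark 1.** The proof uses optimality only to compare with the shifted plan and with plans having the same $\nu_t$. Theorem 2 therefore remains valid if $\nu_t$ is restricted to a finite set containing $1$. For each fixed $\nu_t$ the problem is convex, since $r_k$ is the norm of an affine function of $\pi$. If $\nu_t=1$ for all $t$, Assumption 4 is not needed.

The following example shows that neither $b(\hat c_{0|0})$ nor $\|\hat\theta_{0|0}\|$ can be removed from (18), and that Assumptions 1–5 alone do not imply (20).

**Example 1.** Let $x_{t+1}=x_t/2+u_t$, $y_t=x_t$, $q=0$, $\Delta=0$, and $\gamma_d=0$. Use no controller state, so that $\theta=x$ and $u=v$, and let $z$ depend only on $u$. Choose the static filter $s_t=\rho^{-t}p_t$ and

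$$
M_1=0,\qquad M_2=-1,\qquad P=\gamma=1,\qquad\rho^2=\mu=\tfrac12 .
$$

Inequalities (8a) and (8b) read $-e^2/2-p^2<\|w\|^2/2$ and $-e^2-p^2<\|w\|^2/2$. Thus Assumptions 1 and 2 hold, and

$$
V_t(\xi)=(x_t-\xi)^2,\qquad f(c,0)=c/2,\qquad r(c,0)=\sqrt c .
$$

With $N=1$, $\mathcal Q=I$, $\mathcal S=2$, and $\mathcal T=c^{\rm f}=1$, Assumption 5 holds for every $\theta^{\rm f}\ge0$. Let $x_0=\hat x_0=0$, $\hat c_{0|-1}=2$, and $(\underline\theta_t,\underline c_t)=(x_t,0)$ for $t\ge1$. Assumptions 3 and 4 hold in both cases below, and (20) would force $x_1=0$.

*An oversized tube.* Take $z=u$, $\theta^{\rm f}=1$, and $(\underline\theta_0,\underline c_0)=(0,2)$. Then $\hat\theta_{0|0}=0$, and the feasible first inputs form the interval $[-1,1-\sqrt2]$. Hence $x_1\ne0$.

*A biased estimate.* Take $z=[u;-u]$, $\theta^{\rm f}=0$, and $(\underline\theta_0,\underline c_0)=(\frac12,\frac14)$. The two-sided bound gives $b(\hat c_{0|0})=0$, and the terminal constraint forces $v_0=-(1-\nu_0)/4$. The value $\nu_0=0$ is feasible and $\nu_0=1$ is not. Again $x_1\ne0$.

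## Appendix

*Proof of Theorem 1.* Suppose that $V_t(\hat\theta_{t|t-1})\le\hat c_{t|t-1}$, which for $t=0$ is Assumption 3. Convexity, (13), and Assumption 4 give $V_t(\hat\theta_{t|t})\le\hat c_{t|t}$. With $\xi=\hat\theta_{t|t}$ and $\|d_t\|\le\gamma_d$, inequality (10c) gives the claim at time $t$, and (10b) gives the hypothesis at time $t+1$. ∎

*Proof of Theorem 2.* (a) Take the optimal plan at time $t$, delete its first step, append the input $0$, and set $\nu_{t+1}=1$. The retained steps are unchanged. The appended step starts in the terminal set, so it has $\|\hat q\|\le q^{\rm f}$, $\hat z\le z^{\rm f}$, and tube size at most $c^{\rm f}$. By (16), it satisfies the tightened constraint and ends in the terminal set. Thus (15) is feasible at time $t+1$, and (16a) gives

$$
J_{t+1}\le J_t-\ell_t,\qquad\ell_t\triangleq\|[\hat\theta_{t|t};v_t]\|_{\mathcal Q}^2.\tag{23}
$$

Theorem 1 and (14) yield $z_t\le\hat z_{t|t}+r_{t|t}\le1$.

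(b) Apply Lemma 3 to the optimal plan, keeping $\nu_t$ fixed. By optimality and (21),

$$
J_t\lesssim\big(\|\hat\theta_{t|t}\|+b(\hat c_{t|t})\big)^2\lesssim\ell_t.\tag{24}
$$

Together with (23), this gives $J_{t+1}\le\lambda^2J_t$ for some $\lambda<1$. With $E\triangleq\|x_0\|+\|\hat\theta_{0|0}\|+b(\hat c_{0|0})$, it follows from (24) at $t=0$ that

$$
\|v_t\|\lesssim\sqrt{J_t}\lesssim\lambda^tE .
$$

By (16a), $A$ is a strict contraction in the norm $\|\cdot\|_{\mathcal S}$. Enlarge $\lambda<1$ so that it exceeds both this contraction factor and $\rho$.

Now run the nominal model from the true initial state: $\xi_0=\theta_0=[x_0;0]$ and $[\xi_{t+1};\tilde q_t;\tilde z_t]=\hat\Theta[\xi_t;v_t]$. A geometric series gives $\|\xi_t\|+\|\tilde q_t\|\lesssim\lambda^tE$. Since $V_0(\xi_0)=0$, inequalities (10a) and (10b) imply

$$
\varepsilon\|\theta_t-\xi_t\|^2\le V_t(\xi_t)
\le\mu\sum_{k=0}^{t-1}\rho^{2(t-k)}\big(\|\tilde q_k\|^2+\|d_k\|^2\big)
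\le C_1\lambda^{2t}E^2+\alpha\mu\|d\|_{\rm peak}^2
$$

for a constant $C_1$. The last step uses $\rho<\lambda$ and $\sum_{j\ge1}\rho^{2j}=\alpha$. The triangle inequality gives (18).

(c) Insert (19) into (18), use $\sigma(a+a')\le\sigma(2a)+\sigma(2a')$, and square. This proves (20) with

$$
\beta_1(a,t)=2C_0^2\lambda^{2t}\big(a+\sigma(2a)\big)^2,\qquad
\alpha_1(a)=2\big(C_0\sigma(2a)+\sqrt{\alpha\mu/\varepsilon}\,a\big)^2 .\qquad∎
$$
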